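# The Lifetime of Homology in Random ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network can change the topology of compact data only by gluing inputs together. The overlap decomposition of Beshkov (2025) records the gluings between different linear regions. We ask how many layers of a randomly initialized network it takes before a given homology group changes.

We answer this for bias-free He-initialized networks of large width $n$ and every compact semialgebraic set of dimension $d$ in the unit sphere. For $1\le k\le d$, with probability tending to one, the group $H_k$ is preserved exactly until the first layer with at most $m=2d+1-k$ active neurons. The depth of that layer is asymptotically $m!\,2^n/n^m$ times a standard exponential variable. No $k$-dimensional class is destroyed there, and more than $n^{(d+k-2)/2}$ independent ones are created. The main step is a pattern theorem: the early layers bend many microscopic pieces of the data, and a later bottleneck presses some of them into any prescribed shape of corank one.

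## 1 Introduction

Experiments with persistent homology suggest that trained networks rapidly lower the Betti numbers of their data (Naitzat et al., 2020). Persistent homology depends on a metric, however, and confuses points that are close with points that have been identified. Beshkov (2025) instead describes a representation as a quotient of the data, with identifications coming from low-rank linear pieces or from overlaps between pieces. In his experiments topology changes much more slowly. He also counts overlaps at initialization and leaves their dependence on the architecture open.

Existing theory for the topology of representations concerns what suitably chosen weights can or cannot do. Beshkov (2026) constructs networks whose images have prescribed Betti numbers, and Ren & Lim (2026) study linking obstructions in narrow networks.

For random weights, the closest results concern injectivity. These cover one Gaussian layer (Puthawala et al., 2022; Maillard et al., 2023; Xie, 2026), sufficient conditions for deep networks (Paleka, 2021) and the stability of the inverse (Matzberger & Prochno, 2026). Rister & Rubin (2021) bound the probability that a deep network sends every input to zero. To our knowledge, neither the depth at which a homology group first changes nor the direction of that change has been determined.

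### 1.1 Our contributions

We first show that a generic network can change $H_k$ only if some input activates at most $2d+1-k$ neurons in some layer. This is a general position argument in the tradition of Whitney (1936). Puthawala et al. (2022) use a related argument for injectivity.

Our main result is that in a wide random network this necessary condition is also sufficient, even when the data is a short arc or a round sphere. General position cannot give this, since it only says when intersections are possible. We produce them by a second moment argument over microscopic pieces of the data. Forcing a prescribed local configuration is an idea familiar from Kesten (1963) and Nazarov & Sodin (2009). The difficulty here is that the configuration must survive exponentially many further layers, which all the pieces share.

## 2 Decompositions of Random Neural Networks

Throughout, $\mathcal M\subset S^{n_0-1}$ is a fixed compact semialgebraic set of dimension $d\ge1$. Examples are algebraic submanifolds of the sphere and normalized polyhedra. The network is
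$$\Phi^0(x)=x,\qquad \Phi^l(x)=\mathrm{ReLU}\big(W_l\Phi^{l-1}(x)\big)\in\mathbb R^n ,$$
and all weights are independent $N(0,2/n)$. Limits are taken as $n\to\infty$. We write *w.h.p.* for probability tending to one.

### 2.1 Codewords and overlaps

We use the terminology of Beshkov (2025). The *codeword* $c_l(x)\in\{0,1\}^n$ marks the positive coordinates of $\Phi^l(x)$, and $|c_l(x)|$ is their number. Inputs that share $c_1,\dots,c_l$ form a convex polyhedron, on which $\Phi^l$ is the linear map
$$J_l(x)=D_lW_l\cdots D_1W_1,\qquad D_j=\mathrm{diag}\,c_j(x).$$
The *overlap decomposition* $\mathcal O_{\Phi^l}$ consists of the fibers of $\Phi^l|_{\mathcal M}$ that meet several polyhedra. The *rank decomposition* comes from the polyhedra on which $J_l$ has rank below $d$.

### 2.2 Lifetimes and bottlenecks

**Definition 2.1.** The *lifetime* of $H_k$ is
$$T_k=\min\{l: H_k(\Phi^l(\mathcal M))\not\cong H_k(\mathcal M)\}.$$
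For a fixed input $x_*\in\mathcal M$, the *$m$-th bottleneck* is $\tau_m=\min\{l:|c_l(x_*)|\le m\}$.

A lifetime depends on all the gluings in $\mathcal M$, while a bottleneck can be read off from a single forward pass.

## 3 Relating Active Neurons and Homology

Let $\Sigma_l$ be the closure of the set of points of $\mathcal M$ that $\Phi^l$ glues to another point of $\mathcal M$. Let
$$\mu_l=\min\{|c_j(x)|:x\in\mathcal M,\ j\le l\}.$$
A set of negative dimension is empty.

**Theorem 3.1.** For almost every choice of weights, $\dim\Sigma_l\le 2d-\mu_l$ for all $l$. Consequently, for $k\ge1$, the map $H_k(\mathcal M)\to H_k(\Phi^l(\mathcal M))$ is injective if $\mu_l\ge 2d+1-k$, and is an isomorphism if $\mu_l>2d+1-k$.

All proofs are in Appendix B. The proof of this theorem also applies with biases and unequal widths.

## 4 Results

### 4.1 Every Betti number has its own lifetime

**Theorem 4.1.** There is $\eta=\eta(d)>0$ such that w.h.p. the following hold for every $1\le k\le d$, with $m=2d+1-k$.

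1. For all $l<\tau_m$, the map $\Phi^l$ induces an isomorphism on $H_k$.
2. At $l=\tau_m$ it induces an injection on $H_k$, and
$$\beta_k(\Phi^l(\mathcal M))\ \ge\ \beta_k(\mathcal M)+n^{(d+k-2)/2+\eta}.$$

In particular $T_k=\tau_{2d+1-k}$ w.h.p., and the variables
$$\frac{n^{2d+1-k}}{(2d+1-k)!\;2^n}\;T_k,\qquad k=1,\dots,d,$$
converge jointly in distribution to independent exponential variables of mean one.

A curve therefore acquires new loops at a depth of about $2\cdot2^n/n^2$. A surface acquires loops at about $24\cdot 2^n/n^4$ and voids at about $6\cdot 2^n/n^3$. The limit law depends on the data only through $d$. The new classes that we construct come from the overlap decomposition, and the rank decomposition is still empty at layer $T_d$.

### 4.2 Local patterns in the representation

Let $U=[-5,5]^d$. A *cell* is a semialgebraic embedding $U\to\mathcal M$. A *pattern* in $\mathbb R^m$ is a continuous map of the form
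$$f(u)=(u_2,\dots,u_d,f^\circ(u)),\qquad f^\circ:U\to\mathbb R^{m-d+1}.$$

**Theorem 4.2.** Let $d\le m\le 2d$, let $f$ be a pattern in $\mathbb R^m$ and let $\delta>0$. There is $\eta>0$, depending only on $f$ and $\delta$, such that w.h.p. there are at least $n^{(3d-1-m)/2+\eta}$ disjoint cells $u\mapsto x_i(u)$ with the following properties.

1. There is a continuous semialgebraic $f_i:U\to\mathbb R^m$ with $\sup|f_i-f|<\delta$ such that $\Phi^{\tau_m}(x_i(u))$ is an affine function of $f_i(u)$.
2. If $u_1\ge1$ and $u'_1\le-1$, then $x_i(u)$ and $x_i(u')$ lie in different polyhedra.

Theorem 4.1 uses a pattern in which two sheets cross along a sphere $S^{k-1}$.

### 4.3 Narrow outputs at moderate depth

Exponential depth is only needed to wait for a bottleneck. A narrow output layer supplies one directly.

**Corollary 4.3.** Let $n\le L=o(2^n/n^{2d})$, let $V$ be an independent Gaussian $m\times n$ matrix with $m$ fixed, and let $1\le k\le d$. If $m>2d+1-k$, then w.h.p. $V\Phi^L$ induces an isomorphism on $H_k$. If $m=2d+1-k$, then w.h.p.
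$$\beta_k(V\Phi^L(\mathcal M))\ge\beta_k(\mathcal M)+n^{(d+k-2)/2+\eta}.$$

## 5 Discussion

### 5.1 Geometry is lost long before topology

Angles between inputs are known to shrink with depth (Jakub & Nica, 2023). The proof of Proposition B.2 gives a uniform version. For every $\delta>0$ there is $l_0$, independent of $n$, with the following property for large $n$. With probability at least $1-\delta$, in every layer beyond $l_0$ all nonzero representations lie within angle $\delta$ of each other. Yet the data remains embedded for about $2^n/n^{2d}$ layers. At initialization, the geometric and topological changes distinguished by Beshkov (2025) thus occur on very different scales.

### 5.2 The role of the early layers

Well before the first bottleneck, every layer acts linearly on the data. One might therefore expect the linear maps $J_l(x_*)$ to have the same lifetimes, but they do not. For $\mathcal M=S^d\subset\mathbb R^{d+1}$ they stay injective until $\tau_d$, which exceeds $T_1$ by a factor of order $n^d$. The bends that we use to force overlaps are all made in the first $o(n)$ layers.

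### 5.3 Limitations

Our results are asymptotic in the width, and Theorem 4.1 concerns untrained networks without biases. Some normalization of the data is necessary, since a radial segment stays embedded until $\tau_0$. We do not claim that the lower bound on $\beta_k$ is sharp. We also leave open the lifetime of $H_0$ for disconnected data, which a local construction cannot determine.

## 6 Conclusion

In a wide random ReLU network, the groups $H_1,\dots,H_d$ change one after another, at layers that a single input identifies. Each of them first changes by growing. Any simplification of these groups in a trained network of large width and moderate depth is therefore a departure from what this initialization does.

## A Prerequisites

### A.1 Semialgebraic sets

We use the following facts (Bochnak et al., 1998). Compact semialgebraic pairs can be triangulated. Taking closures or semialgebraic images does not raise dimension. If a semialgebraic set of dimension $a$ is projected to $\mathbb R^b$, then almost every fiber has dimension at most $a-b$.

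### A.2 Gaussian layers

For unit vectors $y,y'$ at angle $\theta$ and a standard Gaussian vector $g$, Cho & Saul (2009) show that
$$2\,\mathbb E[\mathrm{ReLU}(g\cdot y)\,\mathrm{ReLU}(g\cdot y')]=\cos\theta+\frac{\sin\theta-\theta\cos\theta}{\pi}=:\cos\varphi(\theta).\tag{1}$$
The map $\varphi$ is continuous and increasing, and $\varphi(\theta)<\theta$ for $\theta>0$.

Fix $l$ and let $\xi$ be an independent standard Gaussian vector. Then $\xi\cdot\Phi^l$ converges in law in $C(\mathcal M)$ to the centered Gaussian field with covariance $\cos\varphi^{\circ l}(\angle(x,x'))$ (Hanin, 2023).

The probability that $j$ independent standard Gaussian vectors in $\mathbb R^a$ lie in a common half-space through the origin is $2^{1-j}\sum_{i<a}\binom{j-1}{i}$ (Wendel, 1962).

### A.3 Approximation

Linear combinations of functions $\mathrm{ReLU}\circ\lambda$, with $\lambda$ affine, are dense in $C(U)$ (Leshno et al., 1993).

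## B Proofs

Constants $c,C>0$ do not depend on $n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$. We write a row of $W_l$ as $\sqrt{2/n}\,g$, with $g$ standard Gaussian.

### B.1 Generic networks

*Proof of Theorem 3.1.* Fix the first $l-1$ layers and an integer $j$. Consider triples $(x,x',V)$, where $x,x'\in\mathcal M$ and $V$ is a matrix with $j$ rows, such that
$$\Phi^{l-1}(x)\ne\Phi^{l-1}(x'),\qquad V\big(\Phi^{l-1}(x)-\Phi^{l-1}(x')\big)=0.$$
Each pair $(x,x')$ imposes $j$ independent linear conditions on $V$. By A.1, for almost every $V$ these pairs form a set of dimension at most $2d-j$.

If $x$ and $x'$ are first glued at layer $l$, they satisfy the display with $V$ made of the rows of $W_l$ that are active at $x$. A finite union over layers and sets of rows gives $\dim\Sigma_l\le2d-\mu_l$.

Write $\Sigma=\Sigma_l$ and $\Phi=\Phi^l$. The map $(\mathcal M,\Sigma)\to(\Phi\mathcal M,\Phi\Sigma)$ is a relative homeomorphism of compact triangulable pairs, so it is an isomorphism on relative homology. The two long exact sequences therefore combine into the exact sequence
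$$H_k(\Sigma)\to H_k(\mathcal M)\oplus H_k(\Phi\Sigma)\to H_k(\Phi\mathcal M)\to H_{k-1}(\Sigma)\to H_{k-1}(\mathcal M)\oplus H_{k-1}(\Phi\Sigma).\tag{2}$$
If $\dim\Sigma\le k-1$, then $H_k(\Sigma)=H_k(\Phi\Sigma)=0$, which gives injectivity. If $\dim\Sigma\le k-2$, then also $H_{k-1}(\Sigma)=0$, which gives an isomorphism. ∎

### B.2 One input determines the bottlenecks

The first lemma is the sign symmetry of Hanin & Nica (2020).

**Lemma B.1.** Fix $x\ne0$. Up to and including the first layer with no active neuron, the network can be realized so that
$$J_l(x)=S_l\,D_l\widetilde W_l\cdots D_1\widetilde W_1 .$$
Here the $S_l$ are diagonal sign matrices, the codewords are independent and uniform, and the $\widetilde W_l$ are independent copies of the weights that are also independent of the codewords.

*Proof.* Draw the $D_l$ and $\widetilde W_l$ first. Put $S_0=I$ and $W_l=S_l\widetilde W_lS_{l-1}$, where $S_l$ is chosen so that $W_l\Phi^{l-1}(x)$ is positive exactly on the support of $D_l$. Given the past and $\widetilde W_l$, the matrix $S_l$ is uniform. Hence $W_l$ is Gaussian and independent of the past, and the product telescopes. ∎

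It follows that $\tau_m$ is geometric with parameter
$$\mathbb P\big(\mathrm{Bin}(n,\tfrac12)\le m\big)\sim\frac{n^m}{m!\,2^n},\tag{3}$$
and that w.h.p. $|c_{\tau_m}(x_*)|=m$.

Next we need a uniform version of the pseudo-linearity observed by Labatie (2019). Step 1 below adapts the proof of the contraction principle (Ledoux & Talagrand, 1991). Gaussian comparison was applied to the mean width of a ReLU layer by Dirksen et al. (2022).

**Proposition B.2.** There are integers $n\le L_n\le(2-c)^n$ such that w.h.p. the following hold. In each layer up to $L_n$, every point of $\mathcal M$ activates more than $2d$ neurons. In each later layer, all points of $\mathcal M$ have the same codeword.

*Proof.* For a compact set $K$, let $w(K)$ be the probability that $y\mapsto g\cdot y$ takes both signs on $K$. Then
$$w(K)=2\,\mathbb P\big(\max_{y\in K} g\cdot y>0\big)-\mathbf 1_{K\ne\{0\}},\tag{4}$$
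and all angles between nonzero points of $K$ are at most $\pi w(K)$.

Put $w_l=w(\Phi^l\mathcal M)$. Condition on the first $l$ layers, and suppose that $K=\Phi^l\mathcal M\neq\{0\}$. A neuron of layer $l+1$ is *split* if it takes both signs on $K$, which has probability $w_l$. Otherwise it is almost surely positive on all of $K\setminus\{0\}$ (*on*) or negative on all of it (*off*), because the boundary of the dual cone has measure zero. Each of these two cases has probability $(1-w_l)/2$.

*Step 1: $w_l$ is a supermartingale.* Consider the function $\sum_i\xi_i\,\mathrm{ReLU}(g_i\cdot y)$ on $K$. We claim that the probability of a positive maximum does not decrease when one term is replaced by $\xi_i\delta_i\,g_i\cdot y$, where $\delta_i$ is a fair bit.

Condition on the sum $H$ of the other terms, and on $\xi_i$ and $g_i$ up to sign. Put $F(y)=|\xi_i|\,g_i\cdot y$. The old term is uniform on $\{F_+,-F_-,F_-,-F_+\}$, and the new term is uniform on $\{F,0,-F,0\}$. Since $H+F_+=\max(H,H+F)$ and $H-F_-=\min(H,H+F)$,
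$$\mathbf 1_{\max(H+F_+)>0}+\mathbf 1_{\max(H-F_-)>0}\le\mathbf 1_{\max H>0}+\mathbf 1_{\max(H+F)>0}.$$
The same holds for $-F$, and the claim follows.

After all terms are replaced, we have a rotation invariant linear functional that vanishes with probability $2^{-n}$. Also $\Phi^{l+1}\mathcal M\ne\{0\}$ with probability at least $1-2^{-n}$. By (4), $\mathbb E\,w_{l+1}\le(1-2^{-n})w_l$.

*Step 2: a chance to contract.* We find constants $p_0,w_*>0$ such that $w_l\le w_*$ implies
$$\mathbb P(w_{l+1}\le w_l/2)\ge\tfrac12\big(p_0+\tfrac{1-w_l}{2}\big)^n.\tag{5}$$
Let $u$ be the direction of a nonzero point of $K$. For small $w_l$, the rays of $K$ are spanned by vectors $u+v$, where $v$ ranges over a bounded subset of $u^\perp$ that contains $0$. Put $R(g)=\sup_v|g\cdot v|$ and $\omega=\mathbb E R$.

The Gaussian Poincaré inequality gives $\mathbb ER^2\le C\omega^2$. If $|g\cdot u|<R(g)$, then $g$ or its reflection in $u^\perp$ is split. By the Paley–Zygmund inequality, $2w_l\ge c\min(\omega,1)$. Hence $\omega\le Cw_l$ if $w_*$ is small.

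Let $p_0=\mathbb P(g\cdot u\ge\kappa)$ for a large constant $\kappa$. Condition on the event that each neuron is off or has $g_i\cdot u\ge\kappa$. This event has probability $(p_0+(1-w_l)/2)^n$. Condition also on the set $I$ of neurons of the second kind, and on $z=(g_i\cdot u)_{i\in I}$. The components of these $g_i$ in $u^\perp$ remain standard Gaussian.

If $I$ is empty, then $w_{l+1}=0$. Otherwise $u+v$ is sent to a multiple of $z+\rho(v)$, where $\rho_i(v)=\mathrm{ReLU}(z_i+g_i\cdot v)-z_i$. We have
$$|z|\ge\kappa\sqrt{|I|},\qquad \mathbb E\sup_v|\rho(v)|\le C\sqrt{|I|}\,\omega,\qquad\mathbb E\sup_v|\xi\cdot\rho(v)|\le2\sqrt{|I|}\,\omega .$$
The last bound follows from $\rho(0)=0$ and the Sudakov–Fernique inequality.

Write $\xi=\xi_0z/|z|+\xi^\perp$. If $\xi\cdot(z+\rho(v))$ takes both signs, then either $\sup|\rho|>|z|/2$ or $|\xi_0|\le2\sup|\xi^\perp\cdot\rho|/|z|$. By Jensen's inequality, the last bound above also holds for $\xi^\perp$. So the conditional mean of $w_{l+1}$ is at most $C\omega/\kappa$, which is at most $w_l/4$ for large $\kappa$. Markov's inequality gives (5).

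*Step 3: the first layers.* The limiting field in A.2 has variance one and canonical distance at most $\min(\angle(x,x'),\varphi^{\circ l}(\pi))$. Since $\varphi^{\circ l}(\pi)\to0$, Dudley's bound shows that its oscillation tends to zero in probability as $l\to\infty$. Thus $\lim_{l}\limsup_n\mathbb E\,w_l=0$.

Shrink $w_*$ so that $w_*\le p_0/2$. By Step 1 and the maximal inequality, a large constant $l_0$ makes $\limsup_n\mathbb P(\sup_{l\ge l_0}w_l>w_*)$ as small as we like.

For $l\le l_0$, the set $\Phi^{l-1}\mathcal M$ lies in $n^{O(1)}$ subspaces of dimension at most $n_0$. By Wendel's formula, the probability that a nonzero vector in one of them activates at most $2d$ neurons is $n^{O(1)}2^{-n}$. By induction on $l$, the first assertion holds w.h.p. up to layer $l_0$.

*Step 4: the remaining layers.* From layer $l_0$ on, stop if $w_l$ exceeds $w_*$. Put $a=\frac12+\frac34p_0$ and $b=\frac12+\frac14p_0$. Apply the identity $\sqrt X=\frac12(1+X)-\frac12(1-\sqrt X)^2$ to $X=w_{l+1}/w_l$. Before stopping, Steps 1 and 2 give
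$$\mathbb E\big[\sqrt{w_{l+1}}\ \big|\ W_1,\dots,W_l\big]\le(1-ca^n)\sqrt{w_l}.$$
Let $L_n=\lceil n^2a^{-n}\rceil$. The probability of a split neuron after layer $L_n$ and before stopping is at most $Cna^{-n}e^{-cn^2}\to0$. The probability that, before stopping, some layer in $(l_0,L_n]$ has at most $2d$ neurons on is at most $CL_nn^{2d}b^n\to0$.

Outside these events no point has been sent to zero by layer $L_n$, and every later neuron treats all points alike. Letting $l_0\to\infty$ completes the proof. ∎

### B.3 Nearby inputs share all their codewords

**Lemma B.3.** Let $0<\alpha<1$. For two inputs at angle $\theta\le\pi/2$, the probability that their codewords differ in at least one layer is at most $C_\alpha\, n\,(n\theta)^\alpha$.

*Proof.* Take unit inputs $x,x'$ and put $J=J_l(x)$. Let $s_l=|Jx\wedge Jx'|/(|Jx||Jx'|)$, with $0/0=0$. If the codewords agree through layer $l$, then $Jx$ and $Jx'$ are the two representations. They are both zero or form an angle of at most $\frac\pi2 s_l$. So the first disagreement occurs at layer $l+1$ with probability at most $\mathbb E\min(1,ns_l)\le n^\alpha\mathbb Es_l^\alpha$.

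By Cauchy–Schwarz, Lemma B.1 and the QR decomposition of a Gaussian matrix,
$$\mathbb Es_l^\alpha\le\theta^\alpha\big(\mathbb E(\chi_{j-1}/\chi_j)^\alpha\big)^l .$$
Here $j\sim\mathrm{Bin}(n,\frac12)$, the chi variables are independent given $j$, and the ratio is zero for $j\le1$. For $2\le j\le n$, the inequality $(\log\Gamma)''(x)\ge1/x$ gives
$$\mathbb E(\chi_{j-1}/\chi_j)^\alpha=\frac{\Gamma(\frac{j-1+\alpha}2)\,\Gamma(\frac{j-\alpha}2)}{\Gamma(\frac{j-1}2)\,\Gamma(\frac j2)}\le e^{-\alpha(1-\alpha)/(2n)}.$$
Summing over $l\ge0$ proves the lemma. ∎

### B.4 Transporting cells

Given an integer $\nu\ge1$, set
$$\gamma=\frac1{100(d+\nu+1)},\quad\varepsilon=\frac{\gamma}{3\nu+2},\quad t=\lfloor n^{1-2\varepsilon}\rfloor,\quad h=\lfloor n^{1-\varepsilon}\rfloor,\quad r=n^{-2-\varepsilon},\quad s=n^{-1-\gamma}.$$
The set $\mathcal M$ contains a smooth semialgebraic patch of dimension $d$. In it, choose a grid of *centers* $x_i$ with pairwise angles in $[s,n^{-\varepsilon}]$. Their number is of order $n^{d(1+\gamma-\varepsilon)}\ge n^{d+(3\nu+1)\varepsilon}$.

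Writing the patch as a graph over the tangent plane at $x_i$ gives disjoint cells
$$x_i(u)=x_i+r\sum_{j\le d}u_jv_{ij}+O(r^2),\qquad u\in U,$$
where $x_i,v_{i1},\dots,v_{id}$ are orthonormal. Two centers are *far* if their angle is at least $1/t$, and *near* otherwise. Each center is near at most $C(ts)^{-d}\le Cn^{1/50}$ others.

Each center carries a list of *marked vectors*. At layer $0$ the list is an orthonormal basis of $\mathbb R^{n_0}$ extending $x_i,v_{i1},\dots,v_{id}$. At layer $l$ we apply $D_lW_l$ to the list, using the codeword of $x_i$. We then add the coordinate vectors of the neurons that are inactive at $x_i$. The first marked vector is the *position* $y_i=\Phi^l(x_i)$. Any other marked vector created by layer $\nu t$ is called *early*.

Martingale estimates for angles, as in (ii) below, were developed by Buchanan et al. (2021).

**Lemma B.4.** The following hold w.o.p. for all centers and all pairs of centers.

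- **(i)** At each layer $l\le h$, inner products among the marked vectors of one center are within $O(n^{-\varepsilon/3})$ of those of an orthonormal system.
- **(ii)** For $l\le h$, the angle $\theta_l$ between two positions satisfies $\frac12\min(\theta_0,1/l)\le\theta_l\le2\theta_0$.
- **(iii)** For a far pair, let $a$ and $b$ be early vectors of the two centers. At layer $h$, both $\langle a,b\rangle$ and the projections of $a$ and $b$ onto the span of the two positions are $O(n^{-c})$.
- **(iv)** For a near pair, choose $d+\nu$ early vectors of each center. At layer $h$, each chosen vector has distance at least $n^{-2/5}$ from the span of the two positions and the other chosen vectors.

*Proof.* There are polynomially many choices of centers and vectors, so we may fix one. We stop if a vector under consideration has norm outside $[\frac12,2]$, or if $\theta_l\notin(0,n^{-\varepsilon/2}]$. The estimates below show that w.o.p. this does not happen.

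*One layer.* Let $\hat y$ and $\hat y'=\cos\theta\,\hat y+\sin\theta\,e$ be the directions of the two positions, where $e\perp\hat y$ is a unit vector. Let $Y,Y'$ be their images under the next layer, and put $E=(Y'-\cos\theta\,Y)/\sin\theta$. Each coordinate of $E$ is at most $\sqrt{2/n}\,|g\cdot e|$ in absolute value. Let $A,B$ be the transports of marked vectors $a,b$ of the first and second center.

Every inner product among $Y,E,A,B$ is then an average of $n$ independent variables whose subexponential norm is bounded uniformly in $\theta$. We have $\mathbb E|Y|^2=1$, and (1) and its gradient give
$$\mathbb E\langle Y,E\rangle=O(\theta^2),\qquad\mathbb E|E|^2=1-\tfrac{2\theta}{3\pi}+O(\theta^2),\qquad\mathbb E\langle A,E\rangle=(1-\tfrac\theta\pi)\langle a,e\rangle+O(\theta^2).$$
Integrating over the double wedge on which $g\cdot\hat y$ and $g\cdot\hat y'$ have different signs gives
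$$2\,\mathbb E\big[\mathbf 1_{g\cdot\hat y>0}\mathbf 1_{g\cdot\hat y'>0}\,gg^T\big]=I-\tfrac\theta\pi\big(I+ee^T-\hat y\hat y^T\big)+O(\theta^2),\tag{6}$$
with the error in operator norm. This determines $\mathbb E\langle A,B\rangle$. Inner products between marked vectors of the same center are preserved in mean.

Let $E^\perp$ be the part of $E$ orthogonal to $Y$. The new vector $e$ is $E^\perp/|E^\perp|$, and $\tan\theta$ is multiplied by $|E^\perp|/(|Y|+\tan\theta\,\langle E,Y\rangle/|Y|)$. Taylor expansion around the means gives
$$\begin{aligned}\log\tan\theta_{l+1}&=\log\tan\theta_l-\tfrac{\theta_l}{3\pi}+O(\theta_l^2)+\text{noise},\\ \langle a,e\rangle_{l+1}&=(1-\tfrac{2\theta_l}{3\pi})\langle a,e\rangle_l+O(\theta_l^2)+\text{noise},\\ \langle a,b\rangle_{l+1}&=(1-\tfrac{\theta_l}\pi)\langle a,b\rangle_l+\theta_l\,O\big(|\langle a,e\rangle_l|+|\langle a,\hat y\rangle_l|+\theta_l\big)+\text{noise}.\end{aligned}\tag{7}$$
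Each noise term is a martingale difference with $L^j$ norm at most $C_jn^{-1/2}$ for every $j$, plus a remainder. By Bernstein's inequality, the remainder is $O(\log^2n/n)$ w.o.p. Since $h\le n^{1-\varepsilon}$, Burkholder's inequality shows that w.o.p. the noise sums to $O(n^{-\varepsilon/3})$ over every interval of layers in $[0,h]$.

*Part (i).* When a marked vector is created, it is a unit vector orthogonal to all other marked vectors of its center. Afterwards the inner products change only by martingale differences of the kind just estimated.

*Part (ii).* The first line of (7) gives the upper bound. Put $\bar\theta=\min(\theta_0,1/l)$ and suppose that $\theta_l<\bar\theta$. Let $l'<l$ be the last layer with $\theta_{l'}\ge\bar\theta$. The angles from $l'$ to $l-1$ sum to at most $1+o(1)$. Hence $\theta_l\ge\bar\theta\,e^{-1/(3\pi)-o(1)}\ge\bar\theta/2$.

*Part (iii).* Suppose that $X_{l+1}=(1-\alpha_l)X_l+\alpha_lF_l+\zeta_l$, where $\alpha_l\in[0,1]$ and the partial sums of $\zeta$ are bounded by $\sigma$. Subtracting these partial sums from $X$ shows that
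$$|X_l|\le|X_0|\,e^{-\sum_{j<l}\alpha_j}+\max|F|+2\sigma .$$
For a far pair, (ii) gives $\theta_l\ge1/(2l)$ for $l\ge t$. So the angles sum to at least $c\log n$ on each of $[\nu t,\sqrt{th}]$ and $[\sqrt{th},h]$.

The second line of (7) now gives $\langle a,e\rangle_l=O(n^{-c})$ throughout the second interval. By (i), the same bound holds for $\langle a,\hat y\rangle_l$. The third line then gives $\langle a,b\rangle_h=O(n^{-c})$. Exchanging the two centers handles the projection of $b$.

*Part (iv).* Let $b$ be a chosen vector of the second center. Let $\mathcal V$ be the span of the position and the other chosen vectors of that center, so $\dim\mathcal V=d+\nu$. Let $\mathcal U$ be the span of the position and the chosen vectors of the first center. Put $\Delta_l=\mathrm{dist}(b,\mathcal U+\mathcal V)^2$ at layer $l$.

For $u\in\mathcal U$ and $v\in\mathcal V$, the next layer sends $b+v+u$ to $D'W(b+v)+DWu$, where $D,D'$ are the two codeword matrices. By (6), Bernstein's inequality and $\theta\le2/t$, the neurons active at both centers contribute at least $(1-n^{-1/3})|b+v+u|^2$ to its squared norm. This holds w.o.p. for all $u,v$ at once, since the dimensions are bounded.

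Write $\hat y=\cos\theta\,\hat y'+\sin\theta\,e'$ with $e'\perp\hat y'$. Call a neuron *special* if $0<g\cdot\hat y'<\tan\theta$ and $g\cdot e'<-1$. Such a neuron is active only at the second center. By (ii), a neuron is special with probability at least $cs$. So with probability at least $cn^{-1/100}$, the layer contains $d+\nu+1$ special neurons $g_j$.

Their restrictions to $\mathcal V$ satisfy a relation $\sum_j\kappa_jg_j|_{\mathcal V}=0$ with $|\kappa|=1$. Let $b^\perp$ be the part of $b$ orthogonal to $\mathcal V$, so that $|b^\perp|\ge\frac12$ by (i). For every $v\in\mathcal V$,
$$\sum_j\big(g_j\cdot(b+v)\big)^2\ge\Big(\sum_j\kappa_j\,g_j\cdot b^\perp\Big)^2 .$$
Given the values $g_j\cdot\hat y'$, the remaining components of the $g_j$ have bounded density with respect to the Gaussian law. Under that law, the sum on the right is $N(0,|b^\perp|^2)$. So the right side is at least a small constant with probability at least $\frac12$.

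Thus $\Delta_{l+1}\ge(1-n^{-1/3})\Delta_l$ w.o.p., with an additional gain of $c/n$ that has conditional probability at least $cn^{-1/100}$. Chernoff's bound over the last $\lfloor n^{1/4}\rfloor$ layers gives $\Delta_h\ge cn^{-0.76}\ge n^{-4/5}$ w.o.p. ∎

### B.5 The pattern theorem

*Proof of Theorem 4.2.*

*Step 1: approximating the pattern.* By A.3, the map $f^\circ$ is within $\delta/2$ of $f_*+\Gamma\,\mathrm{ReLU}(\lambda(u))$. Here $f_*$ is a vector, $\Gamma$ is a matrix and $\lambda=(\lambda_1,\dots,\lambda_\nu)$ is affine.

We may assume that $\lambda_j(0)<0$ for all $j$. Indeed, if $\lambda_j(0)>0$, use $\mathrm{ReLU}(\lambda_j)=\lambda_j+\mathrm{ReLU}(-\lambda_j)$. Then write each linear term $\ell$ as $\mathrm{ReLU}(\ell)-\mathrm{ReLU}(-\ell)$, and slightly lower every function that vanishes at $0$.

Discard the functions that are nowhere positive on $U$, and include $\lambda_1=u_1-\frac12$ with coefficient zero. Use the resulting $\nu$ in B.4. Fix a small $\delta'>0$, smaller than every $|\lambda_j(0)|$ and every $\max_U\lambda_j$.

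*Step 2: bending many cells.* Divide the first $\nu t$ layers into $\nu$ phases of length $t$. A neuron *cuts* a cell if its preactivation has a zero on the cell. A neuron in layer $l$ of phase $j$ *bends* the cell if
$$\sup_{u\in U}\Big|\tfrac{\sqrt2}{r}\,g\cdot\Phi^{l-1}(x_i(u))-\lambda_j(u)\Big|\le\delta'.$$
Such a neuron cuts the cell and is inactive at its center. Call a cell *prepared* if exactly one neuron bends it in each phase and no other neuron cuts it through layer $h$. Prepared cells have property 2 of the theorem, by the choice of $\lambda_1$.

Suppose that the only cuts so far are one bend in each of the first $j$ phases. By induction on the layer,
$$\Phi^l(x_i(u))=J_l(x_i)\,x_i(u)+rn^{-1/2}\sum_{j'\le j}\psi_{j'}(u)\,b_{j'},\qquad\sup_U|\psi_{j'}-\mathrm{ReLU}(\lambda_{j'})|\le\delta'.\tag{8}$$
Here $b_{j'}$ is the marked vector created by the $j'$-th bending neuron.

By Lemma B.4(i), the products of a new row $g$ with the boundedly many marked vectors in (8) have covariance $I+o(1)$. This yields three estimates.

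- A cut requires $|g\cdot y_i|$ to be at most $Cr$ times the sum of the absolute values of the other products. It has probability at most $Cr$.
- A bend is ensured by placing $g\cdot y_i$ in an interval of length $cr$ and the other products in fixed intervals. It has probability at least $cr$.
- Bending two given cells requires $|g\cdot y_i|\le Cr$ and $|g\cdot y_{i'}|\le Cr$. By (ii), it has probability at most $Cr^2/s$.

We use these estimates until (i) or (ii) fails, which w.o.p. never happens. Put $q=ntr\sim n^{-3\varepsilon}$, and suppose that $N$ cells have passed the earlier phases. The expected number of them cut during the current phase is at most $CqN$. So w.h.p. at least half remain uncut throughout.

Count the pairs consisting of a neuron of this phase and a cell that it bends, among the $N$ cells, where the cell was not cut in an earlier layer of the phase. The conditional means of the contributions of the neurons sum to at least $cqN$ w.h.p. Their conditional variances sum to at most
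$$Cnt\Big(Nr+\frac{N^2r^2}{s}\Big)=CqN+\frac{C(qN)^2}{nts}.$$
This is $o((qN)^2)$ whenever $qN\to\infty$. So w.h.p. there are at least $cqN$ such pairs.

The expected number of pairs whose cell is also cut by another neuron of the phase is at most $Cq^2N$. Hence at least $cqN$ cells pass the phase w.h.p. After the last phase, the remaining layers up to $h$ cut an expected fraction $O(nhr)=o(1)$ of the survivors. By induction over the phases, w.h.p. the number of prepared cells is
$$N\ge c\,q^\nu n^{d+(3\nu+1)\varepsilon}\ge c\,n^{d+\varepsilon}.\tag{9}$$
From now on we condition on a realization of the first $h$ layers that satisfies (9) and Lemma B.4.

*Step 3: an event that produces the pattern.* Let $G=\sqrt{n/2}\,W_{h+1}$ and $z_i=Gy_i/|y_i|$. Call $W_{h+2},W_{h+3},\dots$ the *tail*. For $z\in\mathbb R^n$, feed $\mathrm{ReLU}(z)$ into the tail, and stop at its first layer with at most $m$ active neurons. Let $J(z)$ be the linear piece of this map at $z$. Choose an $m\times n$ matrix $P(z)$, depending only on $z$ and the tail, with orthonormal rows and $\ker P(z)\subset\ker J(z)$. Put $P_i=P(z_i)$.

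We claim that $|P_iz_i|$ is bounded in probability. Apply Lemma B.1 to the tail, given $z_i$. The row space of $J(z_i)$ has dimension $m$ w.h.p., and its law is invariant under rotations of the coordinates on which $z_i$ is positive. If there are $j$ such coordinates, the conditional expectation of $|P_iz_i|^2\,\mathbf 1_{\operatorname{rank}J(z_i)=m}$ is at most $m\,|\mathrm{ReLU}(z_i)|^2/j$. This has mean at most $m$, which proves the claim.

For a prepared cell, let $A_i$ be the $n\times(d+\nu)$ matrix whose columns are the transported tangent vectors followed by $b_1,\dots,b_\nu$. Put $X_i=P_iGA_i$. Split a matrix of this shape as $X=(X^1,X^v,X^b)$, with $1$, $d-1$ and $\nu$ columns. Define the $m\times m$ matrices
$$B=\Big(X^v\ \Big|\ \begin{matrix}0\\I_{m-d+1}\end{matrix}\Big),\qquad\Lambda=\mathrm{diag}\big(I_{d-1},\,n^{-1/2}I_{m-d+1}\big).$$
Let $S$ be the set of $X$ satisfying
$$\Big\|X^v-\binom{I_{d-1}}0\Big\|\le\delta',\qquad\Big\|X^b-\binom0\Gamma\Big\|\le\delta',\qquad|(B\Lambda)^{-1}X^1|\le\delta'.$$
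This set is bounded uniformly in $n$. Its volume and its standard Gaussian measure $p$ are both of order $n^{-(m-d+1)/2}$.

Let $E_i$ be the event $X_i\in S$. On $E_i$, define
$$f_i(u)=(0,f_*)+(rB\Lambda)^{-1}P_iG\big(\Phi^h(x_i(u))-y_i\big).$$
We have $\|G\|\le3\sqrt n$ w.o.p. By (8),
$$r^{-1}P_iG\big(\Phi^h(x_i(u))-y_i\big)=X^1u_1+X^v(u_2,\dots,u_d)^T+n^{-1/2}X^b\psi(u)+O(r\sqrt n).$$
Since $rn\to0$, it follows that $f_i=(u_2,\dots,u_d,\,f_*+\Gamma\psi(u))+O(\delta')+o(1)$. So $\sup|f_i-f|<\delta$ if $\delta'$ is small enough.

*Step 4: many of the events $E_i$ occur.* For a far pair $i,j$, let $\Pi$ be the orthogonal projection onto the span of $y_i$ and $y_j$. Condition on the tail and on $G\Pi$. This determines $P_i$ and $P_j$. By Lemma B.4(i) and (iii), the pair $(X_i,X_j)$ is then Gaussian with covariance $I+o(1)$.

The conditional mean of $X_i$ is
$$(P_iz_i)\,\hat y_i^TA_i+(P_iGe)\,e^TA_i,$$
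where $\hat y_i,e$ is an orthonormal basis of the span. The rows $\hat y_i^TA_i$ and $e^TA_i$ are $o(1)$. The vector $P_iz_i$ is bounded in probability. The vector $P_iGe$ is standard Gaussian, because $P_i$ does not depend on $Ge$. So this mean tends to zero in probability, and so does the mean of $X_j$.

On $S\times S$, the ratio of the conditional density to the standard Gaussian density is therefore bounded, and it tends uniformly to one in probability. The same argument applies to a single cell. Uniformly over cells and far pairs, we obtain
$$\mathbb P(E_i)=(1+o(1))\,p,\qquad\mathbb P(E_i\cap E_j)=(1+o(1))\,p^2 .$$

For a near pair, condition on the tail and on the restriction of $G$ to the span of $y_i$, $y_j$, the columns of $A_i$ and all but the first column of $A_j$. This determines $E_i$, $P_j$ and $X_j^v$. By Lemma B.4(iv), the vector $X_j^1$ is still an isotropic Gaussian with standard deviation at least $n^{-2/5}$. The event $E_j$ places it within $Cn^{-1/2}$ of the column space of $X_j^v$, which is a proper subspace of $\mathbb R^m$. Hence $\mathbb P(E_i\cap E_j)\le Cpn^{-1/10}$.

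The number of events $E_i$ that occur thus has mean $(1+o(1))Np$ and variance at most
$$CNp+o(N^2p^2)+CNp\,n^{1/50-1/10}.$$
By (9), $Np\ge cn^{(3d-1-m)/2+\varepsilon}\to\infty$. Chebyshev's inequality shows that w.h.p. at least $Np/2$ of the events occur.

*Step 5: the later layers are linear on most of these cells.* Let $\mathcal C(z)$ be the set of vectors that produce the same codewords as $z$ in all layers from $h+1$ on. It is a convex cone. Let $\|\cdot\|_z$ be the gauge of the symmetric convex set $\{v:z\pm v\in\mathcal C(z)\}$.

Apply Lemma B.3 to the inputs $e_1$ and $e_1\pm n^{-2-\varepsilon/2}e_2$, with $\alpha(1+\varepsilon/2)>1$. It shows that if $z$ and $g$ are standard Gaussian and $z$, $g$ and the tail are independent, then w.h.p.
$$\|g\|_z\le n^{2+\varepsilon/2}.\tag{10}$$
The same bound holds w.h.p. for $Qg$, where $Q$ is any orthogonal projection determined by $z$ and the tail. This is because $Qg$ is the average of $g$ and its reflection $(2Q-I)g$.

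Fix a prepared cell and drop its index. Extend $\hat y$ to an orthonormal basis $\hat y,o_1,o_2,\dots$ of the span of the marked vectors in (8). Let $\mathcal B$ be the event that some row of $P$, or some vector $(I-P^TP)Go_j$, has gauge above $n^{2+3\varepsilon/4}$. Apply (10) with $Q=I-P^TP$, and with $Q$ the projection onto a row of $P$. In the second case $Qg$ is that row times a standard normal variable. This gives $\mathbb P(\mathcal B)=o(1)$.

The event $\mathcal B$ is determined by $z$, the tail and the vectors $(I-P^TP)Go_j$. Given these, $X$ is still Gaussian with covariance $I+o(1)$. Hence $\mathbb P(E\cap\mathcal B)\le Cp\,\mathbb P(\mathcal B)=o(p)$. Also $|PGo_j|\le\log n$ w.o.p.

So on $E$, outside an event of probability $o(p)$, we have $\|Go_j\|_z\le Cn^{2+3\varepsilon/4}\log n=o(1/r)$ for all $j$. By (8),
$$G\Phi^h(x(u))=(1+o(1))\,z+\sum_jO(r)\,Go_j\in\mathcal C(z)\qquad\text{for all }u\in U.$$
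By Markov's inequality, w.h.p. this inclusion holds for at least $Np/4$ of the cells found in Step 4.

By Proposition B.2, w.h.p. the layer at which $J(z_i)$ stops is $\tau_m$ for every $i$. On each remaining cell, $\Phi^{\tau_m}$ is then a constant multiple of $J(z_i)G\Phi^h$. Since $\ker P_i\subset\ker J(z_i)$, it is an affine function of $f_i$. The theorem follows with $\eta=\varepsilon/2$. ∎

### B.6 From patterns to homology

*Proof of Theorem 4.1.* Fix $k$ and put $m=2d+1-k$. By Proposition B.2 and Lemma B.1, w.h.p. $\mu_l>m$ for $l<\tau_m$ and $\mu_{\tau_m}=m$. Theorem 3.1 gives part 1 and the injectivity in part 2. Writing $\Phi=\Phi^{\tau_m}$ and $\Sigma=\Sigma_{\tau_m}$, it also gives $\dim\Sigma\le k-1$. We now use rational coefficients.

*The pattern.* For $w\in[-2,2]^d$, put
$$\bar w=(w_2,\dots,w_d,w_1),\qquad\sigma(w)=(w_1^2+\dots+w_k^2-1,\ w_{k+1},\dots,w_d)\in\mathbb R^{m-d}.$$
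By Tietze's theorem, there is a pattern with $f(w+3e_1)=(\bar w,\sigma(w))$ and $f(w-3e_1)=(\bar w,0)$. Apply Theorem 4.2 with $\delta=\frac15$. Since $3d-1-m=d+k-2$, it provides at least $n^{(d+k-2)/2+\eta}$ cells.

Define
$$\Theta(w,w')=(\bar w-\bar w',\sigma(w)),\qquad\mathcal N=\{|\Theta|\le\tfrac12\},\qquad\rho(w,w')=\frac{(w_1,\dots,w_k)}{|(w_1,\dots,w_k)|}.$$
The map $(\rho,\Theta)$ is a homeomorphism from $\mathcal N$ onto the product of $S^{k-1}$ and a closed $m$-ball. For each cell, put $\Theta_i(w,w')=f_i(w+3e_1)-f_i(w'-3e_1)$, and let $Z_i\subset\mathcal N$ be its zero set. Since $|\Theta_i-\Theta|\le\frac25$, the straight homotopy from $\Theta$ to $\Theta_i$ has no zero on $\partial\mathcal N$.

*Each $Z_i$ carries a cycle.* Take $0\ne\omega\in H^{k-1}(S^{k-1})$. We claim that $\rho^*\omega$ is nonzero on $Z_i$. Otherwise it vanishes on an open neighborhood $\mathcal W$ that deformation retracts onto $Z_i$, and so it lifts to $H^{k-1}(\mathcal N,\mathcal W)$.

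Let $o$ generate $H^m(\mathbb R^m,\mathbb R^m\setminus0)$. By the homotopy, $\Theta^*o\in H^m(\mathcal N,\partial\mathcal N)$ lifts to $\Theta_i^*o\in H^m(\mathcal N,\mathcal N\setminus Z_i)$. The cup product $\rho^*\omega\smile\Theta^*o$ then comes from $H^{2d}(\mathcal N,\mathcal N)=0$. This contradicts the Künneth formula. Hence there is $\zeta_i\in H_{k-1}(Z_i)$ with $\rho_*\zeta_i\ne0$.

*The cycles give independent classes.* Define maps from $Z_i$ to $\mathcal M$ by
$$\pi_i^+(w,w')=x_i(w+3e_1),\qquad\pi_i^-(w,w')=x_i(w'-3e_1).$$
By Theorem 4.2, these two points lie in different polyhedra and have the same image under $\Phi$. So both lie in $\Sigma$, and their fiber belongs to $\mathcal O_\Phi$. Since $\rho$ factors through $\pi_i^+$, the class $(\pi_i^+)_*\zeta_i$ is nonzero in $H_{k-1}(\pi_i^+Z_i)$.

The sets $\pi_i^\pm Z_i$ are pairwise disjoint, compact and semialgebraic. Because $\dim\Sigma\le k-1$, the group $H_{k-1}$ of their union injects into $H_{k-1}(\Sigma)$. Therefore the classes
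$$(\pi_i^+)_*\zeta_i-(\pi_i^-)_*\zeta_i\in H_{k-1}(\Sigma)$$
are linearly independent. They vanish in $H_{k-1}(\Phi\Sigma)$, since $\Phi\pi_i^+=\Phi\pi_i^-$. They vanish in $H_{k-1}(\mathcal M)$, since $\pi_i^+$ and $\pi_i^-$ are homotopic within the cell. By (2), $\beta_k(\Phi\mathcal M)-\beta_k(\mathcal M)$ is at least the number of cells. This proves part 2.

*The limit law.* By (3), $\tau_m\,n^m/(m!\,2^n)$ converges to a standard exponential variable. On the event $|c_{\tau_m}(x_*)|=m$, which holds w.h.p., the increment $\tau_{m-1}-\tau_m$ is independent of the past and has the law of $\tau_{m-1}$. Its scale exceeds that of $\tau_m$ by a factor of order $n$. The limits are therefore independent.

*The rank decomposition.* Almost surely, every product $D_lW_l\cdots D_1W_1$ has rank equal to the minimum of $n_0$ and the ranks of the $D_j$. Through layer $T_d=\tau_{d+1}$ these are all at least $d+1$ on $\mathcal M$. So the rank decomposition is empty, as claimed in Section 4.1. ∎

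*Proof of Corollary 4.3.* By (3) and Proposition B.2, w.h.p. $\mu_L>2d$. The proof of Theorem 3.1 applies with $V$ counted as a layer with $m$ active neurons, which gives the first claim.

For the second claim, change only the definition of $J(z)$ in Step 3 of B.5: run the tail to layer $L$ and then apply $V$. By Lemma B.1, its row space again has dimension $m$ w.h.p. and has the same rotation invariance. Steps 3 to 5 therefore give Theorem 4.2 for $V\Phi^L$, and the argument above gives the bound on $\beta_k$. ∎
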